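# A cube law for fuzzy temporal memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory of finite capacity must lose some of the information that predicts a long-range correlated signal. We find the smallest possible loss, with the exact constant in its exponent, among all self-sufficient memories, whether linear or nonlinear, deterministic or noisy. For a Gaussian ARFIMA$(p,d,q)$ signal with $0<|d|<1/2$, reducing the loss to $e^{-L}$ takes $(1+o(1))L^3/(24\pi^2)$ nats. A single finite-state memory, which knows nothing about the signal, attains this bound. We also find how an optimal memory must divide its capacity: the share given to events of age $e^u$ is proportional to $(L-u)^2\,du$. At high accuracy, the optimal fuzziness is therefore not scale-free.

## 1. Introduction

A learner that forecasts a signal in real time has only its memory and its current input to work with. When correlations decay as a power law, every part of the past helps the forecast, and something useful has to be discarded. How small can the loss be for a given amount of storage, and what should be kept?

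Shankar and Howard [1] studied this question for fractionally integrated noise with a small exponent $d$. They scored a memory by sums of autoregressive coefficients and optimized over buffers of bin averages. This led to geometric bins, which give equal resources to every octave of the past. Such a buffer cannot update itself, so they imitated it with leaky integrators. They did not prove that the resulting memory is optimal among self-sufficient ones.

The closest later result that we know is due to Song [2]. For fractional noise, the best linear recurrence with $N$ exact real nodes has excess forecast error $e^{-\Theta(\sqrt N)}$. That result leaves the constant in the exponent undetermined, does not cover nonlinear updates, and does not charge for precision.

Here we measure storage in units of information and allow every update rule. With capacity $R$ nats, the least loss is

$$\exp\big[-(24\pi^2R)^{1/3}+O(R^{1/6})\big],$$

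whether loss means excess squared error or lost Shannon information about the next value. The leading term does not depend on the parameters of the signal, and neither does the memory that attains it.

Section 2 states the results and proves the lower bounds. Section 3 constructs the memory. Section 4 bounds its forecast error and applies the result to networks of noisy nodes. Section 5 discusses related work and limitations. Two analytic lemmas are proved in the appendix.

## 2. The tradeoff between accuracy and capacity

Let $\eta_t$ be independent standard Gaussians and let $\mathsf B$ be the lag operator. A *signal* is the stationary solution of

$$\phi(\mathsf B)(1-\mathsf B)^d v_t=\theta(\mathsf B)\eta_t,\qquad 0<|d|<\tfrac12 .$$

Here $\phi,\theta$ are real polynomials of degrees $p,q$, with constant term 1 and no zeros in the closed unit disc. The model of [1] has $p=q=0$ and $d>0$. The processes $v$ and $\eta$ generate the same past, and

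$$v_{t+1}=P_t+\eta_{t+1},\qquad P_t=\sum_{n\ge1}a(n)v_{t+1-n},\qquad 1-\sum_{n\ge1}a(n)z^n=(1-z)^d\frac{\phi(z)}{\theta(z)},$$

where the series for $P_t$ converges in mean square [3, §13.2]. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the signal, unless they are called absolute.

A *self-sufficient memory* starts in a fixed state and evolves by

$$S_t=F_t(S_{t-1},v_t,U_t).$$

The state space is standard Borel, the $F_t$ are arbitrary measurable maps, and the $U_t$ are independent of each other and of the signal. The memory has *capacity* $R$ if $I(S_t;v_{\le t})\le R$ for all $t$. A memory with at most $e^R$ states is an example.

The excess squared error and the lost predictive information are

$$\varepsilon_t=\mathbb E\big(P_t-\mathbb E[P_t\mid S_t]\big)^2,\qquad \Delta_t=I(v_{t+1};v_{\le t})-I(v_{t+1};S_t).$$

Write $\bar\varepsilon$ and $\bar\Delta$ for the lower limits of their time averages.

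These losses are related by the identity of Guo, Shamai and Verdú [4]. For square-integrable $P$ and an independent standard Gaussian $\eta$, it states that $I(P;P+\eta)=\frac12\int_0^1\mathrm{mmse}(P\mid\sqrt s\,P+\eta)\,ds$, where mmse is the minimum mean squared error. The integrand is nonincreasing in $s$. Since $\Delta_t=I(P_t;P_t+\eta_{t+1}\mid S_t)$, we obtain

$$\mathbb E\big(P_t-\mathbb E[P_t\mid S_t,v_{t+1}]\big)^2\le2\Delta_t\le\varepsilon_t. \tag{1}$$

**Theorem 1 (the cube law).** *Put $\ell=(24\pi^2R)^{1/3}$.*

*(a) For each signal and all large $R$, every self-sufficient memory of capacity $R$ satisfies*
$$\bar\varepsilon\ge2\bar\Delta\ge e^{-\ell-C\ln\ell}.$$

*(b) For every large $R$ there is a deterministic, time-invariant memory with at most $e^R$ states, not depending on the signal, with the following property. For each signal, once $R$ exceeds a threshold depending on that signal,*
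$$2\Delta_t\le\varepsilon_t\le e^{-\ell+C_1\sqrt\ell}\qquad\text{for all }t\ge e^{2\ell}.$$
*The constant $C_1$ is absolute.*

Part (a) comes from a finer statement about the age of the stored information. Let

$$J_t(A)=I(S_t;\eta_t,\dots,\eta_{t-A+1}),\qquad \Psi(A)=\frac{(L-\ln(1+A))_+^3}{24\pi^2}.$$

Thus $J_t(0)=0$, $J_t(\infty)\le R$ and $\Psi(\infty)=0$.

**Theorem 2 (the profile of fuzziness).** *Fix a signal and let $L$ be large. Suppose a memory of finite capacity $R$ has $\bar\Delta\le e^{-L}$. Then, at a set of times $t$ of upper density at least $1-1/L$,*

$$J_t(A')-J_t(A)\ge\Psi(A)-\Psi(A')-CL^2\ln L \tag{2}$$

*holds for all integers $0\le A<A'\le\infty$.*

Taking $A=0$ and $A'=\infty$ gives $R\ge L^3/(24\pi^2)-CL^2\ln L$. This fails for $L=\ell+C'\ln\ell$ when $C'$ is large, which proves Theorem 1(a).

Applying (2) to the pairs $(0,A)$ and $(A,\infty)$ bounds $J_t(A)$ on both sides. If the memory is asymptotically optimal, meaning $R=(1+o(1))L^3/(24\pi^2)$, then at these times

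$$J_t(\lfloor e^u\rfloor)=\frac{L^3-(L-u)^3}{24\pi^2}+o(L^3)\qquad\text{uniformly for }0\le u\le L. \tag{3}$$

So every optimal memory follows the profile of $(L-u)^2/(8\pi^2)$ nats per unit of log-age. Seven eighths of its capacity goes to the younger half of the logarithmic time line.

The rest of this section proves Theorem 2. Put $\epsilon=e^{-L}$.

### 2.1 How the past enters later forecasts

Take the present time to be 0. For $n\ge1$ set

$$y_n=v_n-\sum_{j=1}^{n-1}a(j)v_{n-j}.$$

The variables $y_1,\dots,y_n$ determine $v_1,\dots,v_n$.

Write $(1-z)^d=\sum\omega_jz^j$, $(1-z)^{-d}=\sum\psi_jz^j$ and $x_t=\sum\psi_j\eta_{t-j}$. Since $\phi(\mathsf B)v=\theta(\mathsf B)x$, the formal series

$$G(z)=\phi(z)\sum_{n\ge1}v_nz^n-\theta(z)\sum_{n\ge1}x_nz^n$$

is a polynomial. It has at most $\max(p,q)$ terms, and its coefficients are linear functions of the past. Multiplying by $(1-z)^d/\theta(z)$ gives

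$$y_n=\eta_n+h_n+g_n,\qquad h_n=\sum_{m\ge0}H_{nm}\eta_{-m},\qquad H_{nm}=\sum_{j=0}^{n-1}\omega_j\psi_{n+m-j}, \tag{4}$$

where $\sum g_nz^n=G(z)(1-z)^d/\theta(z)$. The sequence $g$ lies in a fixed space of dimension at most $\max(p,q)$, and $\sum\mathbb Eg_n^2<\infty$.

The sum defining $H_{nm}$ telescopes. Put $s=n+m$ and $\Theta_j=j\omega_j(s-j+1)\psi_{s-j+1}$. The recursions $(j+1)\omega_{j+1}=(j-d)\omega_j$ and $(j+1)\psi_{j+1}=(j+d)\psi_j$ give $\Theta_{j+1}-\Theta_j=-ds\,\omega_j\psi_{s-j}$. Therefore

$$H_{nm}=\frac{\alpha_n\beta_m}{n+m},\qquad \alpha_n=-n\omega_n,\qquad \beta_m=\frac{(m+1)\psi_{m+1}}d. \tag{5}$$

Cauchy kernels of this kind are familiar in the prediction theory of fractional processes [5]. Stirling's formula gives $|\alpha_n|\asymp n^{-d}$ and $\beta_m\asymp(m+1)^d$. Hence $\mathbb Eh_n^2\le C/n$.

### 2.2 A determinant bound

We test the memory at forecast times with the tapered spacing known from rational approximation [6]. Let

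$$M=\Big\lfloor\frac{(L-\ln L)^2}{4\pi^2}\Big\rfloor,\qquad u_i=L-2\pi\sqrt i,\qquad \mathcal N_i=\{n\in\mathbb N:|\ln n-u_i|\le1/L\}.$$

For $1\le i\le M$ we have $u_i\ge\ln L$, so $|\mathcal N_i|\ge e^{u_i}/L$. Fix one $n_i\in\mathcal N_i$ for each such $i$.

**Lemma 1.** *Let $\mathcal I\subset\{1,\dots,M\}$, and suppose $\mathcal N_i\subset[A,A')$ for all $i\in\mathcal I$. Let $\Sigma$ be the covariance matrix of*
$$\xi=\Big(\sum_{A\le m<A'}H_{n_im}\eta_{-m}\Big)_{i\in\mathcal I}.$$
*Then*
$$\tfrac12\ln\det(\Sigma/\epsilon)\ge\frac\pi2\sum_{i\in\mathcal I}\sqrt i-O(L^2\ln L).$$

*Proof.* For $i<j\le M$, the bound $\sqrt j\le L/(2\pi)$ gives

$$u_i-u_j-\frac2L\ \ge\ \frac{\pi(j-i-\frac12)}{\sqrt j}=:s_{ij}.$$

So every element of $\mathcal N_j$ is at most $e^{-s_{ij}}$ times every element of $\mathcal N_i$. In particular these sets are disjoint.

Choose any $m_i\in\mathcal N_i$ for $i\in\mathcal I$. With indices in $\mathcal I$, Cauchy's determinant formula gives

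$$|\det(H_{n_im_j})|=\prod_i\frac{|\alpha_{n_i}|\beta_{m_i}}{n_i+m_i}\ \prod_{i<j}\frac{n_i-n_j}{n_i+m_j}\cdot\frac{m_i-m_j}{m_i+n_j}.$$

The $i$th factor of the first product is at least $ce^{-u_i}$. Each fraction in the second product is at least $\tanh(s_{ij}/2)$.

The function $-\ln\tanh(s/2)$ is positive and convex on $(0,\infty)$, and its integral is $\pi^2/4$. A midpoint sum underestimates the integral of a convex function, so for each $j$

$$\sum_{i<j}-\ln\tanh(s_{ij}/2)\le\frac{\sqrt j}\pi\cdot\frac{\pi^2}4.$$

Hence $|\det(H_{n_im_j})|\ge\prod_i ce^{-u_i-\pi\sqrt i/2}$.

By the Cauchy–Binet formula, $\det\Sigma$ is at least the sum of the squares of these determinants over all choices of $(m_i)$. There are at least $\prod_i(e^{u_i}/L)$ choices. Thus $\det(\Sigma/\epsilon)\ge\prod_i(c^2/L)e^{\pi\sqrt i}$, and the lemma follows since $M=O(L^2)$. ∎

### 2.3 Deriving the profile

*Choosing the time.* The lower time average of $\sum_{i\le M}\Delta_{t+n_i-1}$ is at most $M\epsilon$. By Markov's inequality, this sum is at most $LM\epsilon$ on a set of times of upper density at least $1-1/L$. Fix such a time and relabel it 0.

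*Running the memory forward.* Let

$$W=(S_0,\ y_1,\dots,y_{n_1},\ U_1,\dots,U_{n_1}).$$

This determines $v_n$ and $S_n$ for $1\le n\le n_1$. By (4), $h_n+g_n=P_{n-1}+y_n-v_n$. So (1) provides functions $\hat h_i$ of $W$ with

$$\sum_{i\le M}\mathbb E(h_{n_i}+g_{n_i}-\hat h_i)^2\le2LM\epsilon. \tag{6}$$

*The future reveals little.* Let $\mathcal Y=(\eta_{-m})_{0\le m<A}$ and $\mathcal E=(\eta_{-m})_{A\le m<A'}$. Let $y,U$ denote the finite sequences in $W$. The chain rule gives

$$I(W;\mathcal E\mid\mathcal Y)=J_0(A')-J_0(A)+I(y,U;\mathcal E\mid\mathcal Y,S_0).$$

Given $\eta_{\le0}$, the variables $S_0$, $y$ and $U$ are independent. The last term is therefore at most

$$I(y,U;\eta_{\le0},S_0)=I(y;\eta_{\le0})\le\frac12\sum_{n\le n_1}\mathbb E(h_n+g_n)^2=O(L).$$

Here we used the Gaussian channel bound and $n_1\le e^L$. Since $\mathcal Y$ and $\mathcal E$ are independent,

$$J_0(A')-J_0(A)\ge I(W,\mathcal Y;\mathcal E)-O(L). \tag{7}$$

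*Removing older innovations.* Let $\mathcal I=\{i\le M:\mathcal N_i\subset[A,A'/2]\}$, and take $\xi,\Sigma$ from Lemma 1. Put $r=\lceil L\rceil$. If $A'<\infty$, then for $n\le A'/2$ and $m\ge A'$ we expand

$$\frac1{n+m}=\sum_{j=0}^{r-1}\frac{(-n)^j}{m^{j+1}}+\frac{(-n/m)^r}{n+m}.$$

By (5), the part of $(h_{n_i})_{i\in\mathcal I}$ coming from $m\ge A'$ is then a vector in a fixed space of dimension at most $r$, plus a remainder. Each coordinate of the remainder has variance at most $C4^{-r}\le C\epsilon$.

Let $\Pi$ be the orthogonal projection whose kernel is spanned by this space and the possible values of $(g_{n_i})_{i\in\mathcal I}$. The kernel has dimension $O(L)$. The part of $h$ coming from $m<A$ is a function of $\mathcal Y$. So (6) gives a function $\hat\xi$ of $(W,\mathcal Y)$ with

$$\mathbb E\|\Pi(\xi-\hat\xi)\|^2\le CLM\epsilon.$$

*Counting information.* Let $\nu\sim N(0,\epsilon\,\mathrm{Id})$ be independent of everything else, and let $\mathsf h$ denote differential entropy. By data processing and the Gaussian maximum-entropy bound,

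$$\begin{aligned}I(W,\mathcal Y;\mathcal E)&\ge\mathsf h(\Pi\xi+\nu)-\mathsf h\big(\Pi(\xi-\hat\xi)+\nu\big)\\&\ge\tfrac12\ln\det(\mathrm{Id}+\Pi\Sigma\Pi/\epsilon)-\tfrac M2\ln(1+CLM).\end{aligned}$$

By eigenvalue interlacing, removing $\Pi$ raises the log-determinant by at most $O(L)\ln(1+\|\Sigma\|/\epsilon)$. This is $O(L^2)$, because $\|\Sigma\|\le CM$. Combining with (7) and Lemma 1,

$$J_0(A')-J_0(A)\ge\frac\pi2\sum_{i\in\mathcal I}\sqrt i-O(L^2\ln L).$$

This inequality also holds trivially if $\mathcal I$ is empty.

Finally, $\mathcal I$ contains every $i$ with

$$\max\{\ln L,\ \ln(1+A)+1\}\le u_i\le\ln(1+A')-2.$$

For $u\ge0$, comparison with an integral gives

$$\frac\pi2\sum_{i\ge1:\,u_i\ge u}\sqrt i=\frac{(L-u)_+^3}{24\pi^2}+O(L).$$

Moving $u$ by $O(\ln L)$ changes the right side by $O(L^2\ln L)$. This proves (2). ∎

## 3. Constructing an optimal self-sufficient memory

A memory that rounds its contents at every step accumulates errors in old data. We avoid this by recoding old data only rarely. The past is divided into bins that merge but never split, and each bin holds a fuzzy picture of the running sum of the input. Nothing in this section depends on the signal, and all constants are absolute.

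For large $L$, put

$$Q=\lceil e^{\sqrt L}\rceil,\qquad T_k=\lceil L^{3/2}\rceil Q^k,\qquad \lambda_k=\tfrac12(L-\ln T_k).$$

Let $K$ be the least integer with $T_K\ge e^L$. Then $K=O(\sqrt L)$ and $T_K\le Qe^L$.

### 3.1 Bins that only merge

Set $c_k(t)=T_k(\lfloor t/T_k\rfloor-1)$ for $0\le k\le K$, and $c_{-1}(t)=t$. Thus $T_k\le t-c_k(t)<2T_k$. At time $t$ we partition the integer window $(c_K(t),t]$ into cells of two kinds.

- Each time in $(c_0(t),t]$ is a cell by itself.
- For $0\le k<K$, the interval $(c_{k+1}(t),c_k(t)]$ is cut at the multiples of $T_{k+1}$. The pieces are the *bins of level $k$*.

There are at most two bins of level $k$. Each has at most $T_{k+1}$ elements $s$, and their ages $t-s$ lie in $[T_k,2T_{k+1}]$. These bins change only when $T_k$ divides $t$.

Every bin at time $t$ is a union of cells from time $t-1$, and only whole cells leave the window. To see this, let $T_k$ divide $t$, with $0\le k\le K$. Then $c_k(t)=t-T_k$ is a multiple of $T_k$ in $[c_k(t-1),c_{k-1}(t-1)]$, so it was already a cut point. For $k<K$, any other endpoint of a level-$k$ bin is a multiple of $T_{k+1}$ in $[c_{k+1}(t),c_k(t))$. It therefore lies in $[c_{k+1}(t-1),c_k(t-1)]$ and was also a cut point.

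### 3.2 A fuzzy code for one bin

Forecast weights vary analytically with age, so a bin need only preserve sums against analytic weights. Define the sector

$$D_k=\big\{T_k/2+z:\ z\ne0,\ |\arg z|<\pi(1-1/L)\big\}.$$

**Lemma 2.** *Let $0\le k<K$, and let $\mathcal A=[A,A']\subset[T_k,2T_{k+1}]$ be an interval of integers. There is a codebook $\mathcal C\subset[0,1]^{\mathcal A}$ with*

$$\ln|\mathcal C|\le\frac{\lambda_k^2}{2\pi^2}\ln\frac{A'}A+O(L^2)$$

*and the following property. Each $f\in[0,1]^{\mathcal A}$ has a codeword $f'\in\mathcal C$ such that*

$$\Big|\sum_{n\in\mathcal A}g(n)(f_n-f'_n)\Big|\le e^{-\lambda_k}\,|\mathcal A|\,\sup_{D_k}|g| \tag{8}$$

*for every bounded analytic function $g$ on $D_k$.*

The proof is in the appendix. Fix such a codebook, and a rule $f\mapsto f'$, for every $k$ and $\mathcal A$.

### 3.3 The update rule and the number of states

Round $v_t$ to the nearest multiple $\tilde v_t$ of $e^{-2L}$ in $[-e^L,e^L]$. Let $Y_t=\tilde v_1+\dots+\tilde v_t$, with $Y_t=0$ for $t\le0$. The state at time $t$ consists of:

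1. the clock $t\bmod T_K$;
2. the values $Y_s-Y_t$ for $c_0(t)<s\le t$;
3. the exact minimum and maximum of $Y_s-Y_t$ on each bin;
4. one codeword for each bin.

Rescaling each codeword from $[0,1]$ to the range of $Y$ on its bin gives a picture $\hat Y_s$ of the running sum. On single-time cells put $\hat Y_s=Y_s$. The state determines $\hat Y_s-Y_t$ throughout the window. At time 0 every range has zero width, so the picture is exact.

When a new input arrives, the clock advances and $\tilde v_t$ is subtracted from the numbers in items 2 and 3. Cells that leave the window are dropped. Then, for each $k<K$ with $T_k\mid t$, every level-$k$ bin is *recoded* as follows.

- Compute its minimum and maximum from those of the old cells that form it.
- Join the pictures on those cells. The joined picture lies within the new range.
- Rescale it to $[0,1]$, index it by current age, and replace it by its codeword. If the range has zero width, use any codeword.

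The clock determines all the cells and the codebooks in use. So the update is a fixed function of the previous state and $v_t$.

Items 1–3 contain $O(L^{3/2})$ numbers, each with $e^{O(L)}$ possible values. The level-$k$ bins are recoded together and have disjoint age intervals in $[T_k,2T_{k+1}]$. Their values of $\ln(A'/A)$ therefore sum to at most $\ln(2Q)$. Since $0<2\lambda_k\le L-k\ln Q$ for $k<K$, the logarithm of the number of states is at most

$$\frac{\ln(2Q)}{8\pi^2}\sum_{k<K}(L-k\ln Q)^2+O(L^{5/2})\ \le\ \frac{L^3}{24\pi^2}+C_0L^{5/2}. \tag{9}$$

## 4. Forecasting from the memory

### 4.1 The readout and its error

Let $V_{t,n}=v_t+\dots+v_{t-n+1}$ and $b(n)=a(n)-a(n+1)$. The spectral density of $v$ is $O(|\omega|^{-2d})$ on $[-\pi,\pi]$, so $\|V_{t,n}\|_2\le Cn^{1/2+d}$. Since $a(n)=O(n^{-1-d})$, summation by parts gives $P_t=\sum_{n\ge1}b(n)V_{t,n}$. We forecast with

$$\hat P_t=\sum_{1\le n<t-c_K(t)}b(n)\,(Y_t-\hat Y_{t-n}).$$

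This readout is the only place where the parameters of the signal are used.

**Lemma 3.** *We have $|b(n)|\le Cn^{-2-d}$. For large $L$ there is an analytic function $b_L$ on $D_0$ such that $|b(n)-b_L(n)|\le Ce^{-cT_0}$ for $n\ge T_0$, and*

$$\sup_{z\in D_k}|b_L(z+\tau)|\le C\Big(\frac L{T_k+\tau}\Big)^{2+d}\qquad\text{for all }k\ge0,\ \tau\ge0.$$

This is also proved in the appendix.

*Proof of Theorem 1(b).* For $t\ge2T_K$, set

$$Z=\max_{t-2T_K\le s<s'\le t}\frac{|v_{s+1}+\dots+v_{s'}|}{(s'-s)^{1/2+d}},\qquad X=\sum_{t-2T_K<s\le t}|v_s-\tilde v_s|.$$

The variable $Z$ is the largest absolute value among $e^{O(L)}$ Gaussians of bounded variance, so $\|Z\|_2=O(\sqrt L)$. Gaussian tails give $\|v_s-\tilde v_s\|_2\le Ce^{-2L}$, so $\|X\|_2\le CQe^{-L}$.

The error $P_t-\hat P_t$ has three parts. Truncation contributes at most $\sum_{n\ge T_K}|b(n)V_{t,n}|$. Rounding the inputs contributes at most $CX$. The third part is the sum over the window of

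$$b(n)(\hat Y_{t-n}-Y_{t-n}).$$

Only ages $n\ge T_0$ contribute to this sum, and $|\hat Y-Y|\le2T_Ke^L$. Replacing $b$ by $b_L$ therefore changes it by at most $e^{-cT_0+O(L)}\le e^{-L}$.

On the window, $\hat Y-Y$ is the sum of the changes made by all earlier recodings. By Section 3.1, each earlier bin lies wholly inside the window or wholly outside it. So (8) can be applied to each change separately.

Consider a level-$k$ bin inside the window that was recoded $\tau$ steps ago. Its range has width at most $(Z+X)T_{k+1}^{1/2+d}$. Apply (8) with $g(z)=b_L(z+\tau)$. The recoding contributes at most

$$Ce^{-\lambda_k}\,T_{k+1}\,(Z+X)\,T_{k+1}^{1/2+d}\Big(\frac L{T_k+\tau}\Big)^{2+d}\le C(Z+X)\,e^{-L/2}Q^2L^3\Big(1+\frac\tau{T_k}\Big)^{-3/2}.$$

The powers $T_k^{d}$ and $T_k^{-d}$ have cancelled. This is why the same codebooks serve every $d$.

Level $k$ has at most two recodings every $T_k$ steps. Summing over these and over the $K\le L$ levels gives the pathwise bound

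$$|P_t-\hat P_t|\le\sum_{n\ge T_K}|b(n)V_{t,n}|+CX+e^{-L}+C(Z+X)e^{-L/2}Q^2L^4. \tag{10}$$

The first term has $L^2$ norm $O(T_K^{-1/2})=O(e^{-L/2})$. Hence, for large $L$,

$$\varepsilon_t\le\mathbb E(P_t-\hat P_t)^2\le e^{-L+5\sqrt L}.$$

Now take $L=\ell-24\pi^2C_0\sqrt\ell$. By (9) there are at most $e^R$ states, and $2T_K\le e^{2\ell}$. Together with (1), this proves the claim. ∎

### 4.2 Networks of noisy nodes

The resource in [1] is the number of nodes, and the noise analysis there calls for a common signal-to-noise ratio across nodes. Theorem 1 also gives a sharp law in these units. Consider networks

$$z_t=F(z_{t-1},v_t)+\nu_t\in\mathbb R^N,\qquad \mathbb E\|F(z_{t-1},v_t)\|^2\le N\rho,$$

where the $\nu_t$ are independent standard Gaussian vectors and $\rho>0$ is fixed.

**Corollary.** *For each signal, as $N\to\infty$, the infimum of $\bar\varepsilon$ over these networks is*

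$$\exp\Big[-(1+o(1))\big(12\pi^2N\ln(1+\rho)\big)^{1/3}\Big].$$

*If $F$ is linear, then $\bar\varepsilon\ge\operatorname{Var}(P_0)/(1+N\rho)$.*

*Proof.* The network has capacity $\frac N2\ln(1+\rho)$, so Theorem 1(a) gives the lower bound.

For the upper bound, fix $0<R'<\frac12\ln(1+\rho)$. For large $N$ there are $\lfloor e^{NR'}\rfloor$ vectors of squared norm at most $N\rho$, each of which can be decoded after adding $\nu_t$ with error probability at most $e^{-cN}$ [7]. Assign them to the reachable states of the memory of Theorem 1(b) with $R=NR'$. Let $F$ decode, update and encode.

Suppose the last $2T_K$ decodings are correct. The decoded state then arises from some input history that ends with the true last $2T_K$ inputs. The proof of (10) uses neither the earlier inputs fed to the memory nor the phase of the clock, so (10) holds. The opposite event has probability at most $e^{O(L)-cN}$, where $L=O(N^{1/3})$. Since $|\hat P_t|\le e^{O(L)}$ always, Cauchy–Schwarz shows that this event contributes at most $e^{-c'N}$ to the squared error. Now let $R'$ increase to $\frac12\ln(1+\rho)$.

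If $F$ is linear, all variables are jointly Gaussian and the best readout is affine. Write $z_t=s_t+\nu_t$. For every vector $w$ we have $\operatorname{Var}(w\cdot s_t)\le N\rho\|w\|^2$, while the noise adds variance $\|w\|^2$. So the squared correlation of $w\cdot z_t$ with $P_t$ is at most $N\rho/(1+N\rho)$. ∎

In this noise model, no spacing of leaky integrators can improve on order $1/N$. The optimal network beats every power of $N$.

## 5. Discussion

### 5.1 Relation to other memories

The linear rate in [2] is consistent with the corollary, because an exact real node has unlimited capacity. Suppose each node carries $O(\ln(1/\varepsilon))$ bits. Theorem 1(a) then shows that error $\varepsilon$ requires at least $c\ln^2(1/\varepsilon)$ nodes. So at this precision the lower bound of [2] for fractional noise extends to every nonlinear recurrence.

The past–future information bottleneck [8] and predictive rate–distortion theory [9] ask how to compress a given past. We also require the compressed state to update itself. Feng and Meng [10] study that requirement for hidden Markov sources and moving-window counts, and show that it can be very costly. Their lower bound for counts runs the memory along a continuation, a standard device that we also use in Section 2.3. For the positive hidden Markov models in [10], $O(\ln(1/\varepsilon))$ bits suffice for prediction, in contrast with the cube found here.

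Merging bins as they age goes back to streaming histograms [11, 12]. Similar partitions underlie fast convolution with analytic kernels [13]. Lemma 2 is a uniform version of the classical entropy estimate for analytic functions, and its use of Blaschke products follows Fisher and Micchelli [14]. To our knowledge, the new results are the cube law with its constant, its attainment by one memory for all these signals, and the profile (3).

### 5.2 Open issues

The bounds on the capacity needed for loss $e^{-L}$ have remainders $O(L^2\ln L)$ and $O(L^{5/2})$. We do not know the true second-order term.

The results are asymptotic for a fixed Gaussian signal and are not uniform as $d\to0$. They do not conflict with the usefulness of geometric spacing for the small numbers of nodes tested in [1].

We count only the state carried from one step to the next. We do not charge for the fixed codebooks or for computing the update, and we do not address how the readout is learned.

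## 6. Conclusion

Forecasting a Gaussian ARFIMA signal with $0<|d|<1/2$ to within loss $\varepsilon$ takes asymptotically $\ln^3(1/\varepsilon)/(24\pi^2)$ nats of self-sufficient memory. No update rule needs less, and one rule attains this amount for all such signals. Every optimal memory spreads its information over log-age with the same quadratic taper.

## Appendix: Two analytic estimates

### The codebook (Lemma 2)

We use Zolotarev's bound in the form given in [15, Corollary 3.2, the display after it, and Theorem 3.3]. For $\sigma>1$ and $r\ge1$, there is a real rational function of degree at most $r$ that has modulus 1 on the imaginary axis and modulus at most

$$2e^{-\gamma r},\qquad\gamma=\frac{\pi^2}{2\ln(4\sigma)},$$

on $[1,\sigma]$. This function is a quotient of two real Blaschke products for the right half-plane. The numerator $\mathcal B_r$ obeys the same bound on $[1,\sigma]$. Put $\mathcal B_0=1$.

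Let $\chi=1/(2-2/L)$, and define

$$\zeta(z)=\Big(\frac{z-T_k/2}{A-T_k/2}\Big)^{\chi},\qquad w(z)=\frac{\zeta(z)-1}{\zeta(z)+1}.$$

These map $D_k$ conformally onto the right half-plane and the unit disc, respectively. We have $\zeta(\mathcal A)\subset[1,\sigma]$ with $\sigma=(2A'/A)^\chi\le4Q$.

For $n\in\mathcal A$ let $e_n=(w(n)^m)_{m\ge0}\in\ell^2$. Then $\|e_n\|^2=(\zeta(n)+1)^2/(4\zeta(n))\le4Q$. Define

$$\Phi f=|\mathcal A|^{-1}\sum_{n\in\mathcal A}f_ne_n.$$

A bounded analytic function $g=\sum g_mw^m$ has $\sum|g_m|^2\le\sup|g|^2$. So (8) holds whenever $\|\Phi(f-f')\|\le\delta:=e^{-\lambda_k}$. Let $\mathcal C$ be a maximal subset of $[0,1]^{\mathcal A}$ whose images under $\Phi$ are more than $\delta$ apart. By maximality it satisfies (8), and it remains to bound its size.

Give $\mathbb R^{\mathcal A}$ the root-mean-square norm, so that the cube lies in the unit ball. Identify $\ell^2$ with the Hardy space $H^2$ of the disc, and regard $\mathcal B_r$ as a function of $w$. The subspace $\mathcal B_rH^2$ has codimension at most $r$. The projection of the reproducing kernel $e_n$ onto it has norm $|\mathcal B_r(\zeta(n))|\,\|e_n\|$. The singular values of $\Phi$ therefore satisfy

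$$s_{r+1}\le4\sqrt Q\,e^{-\gamma r}\qquad(r\ge0).$$

The set $\Phi\mathcal C$ lies in the ellipsoid with semiaxes $s_j$. Project away the axes with $s_j\le\delta/4$. The points remain more than $\delta/2$ apart. Balls of radius $\delta/4$ around them are disjoint and lie in twice the projected ellipsoid. Comparing volumes gives $|\mathcal C|\le\prod_{s_j>\delta/4}(8s_j/\delta)$. With $\Lambda=\lambda_k+\ln(32\sqrt Q)$, this yields

$$\ln|\mathcal C|\le\sum_{r\ge0}(\Lambda-\gamma r)_+\le\Lambda+\frac{\Lambda^2\ln(4\sigma)}{\pi^2}.$$

Finally, $\Lambda^2=\lambda_k^2+O(L^{3/2})$ and $\ln(A'/A)=O(\sqrt L)$, so $\ln(4\sigma)=\frac12\ln(A'/A)+O(1)$. This gives the stated size. ∎

### The forecast weights (Lemma 3)

Write $\phi(z)/\theta(z)=\sum\kappa_mz^m$, where $|\kappa_m|\le Ce^{-cm}$. The number $b(n)$ is the coefficient of $z^{n+1}$ in $(1-z)^{1+d}\phi(z)/\theta(z)$. Thus

$$b(n)=\sum_{m=0}^{n+1}\kappa_m\,\mu(n-m),\qquad\mu(z)=\frac{\Gamma(z-d)}{\Gamma(-1-d)\,\Gamma(z+2)}.$$

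We have $|\mu(z)|\le C|z|^{-2-d}$ whenever $z$ is at distance at least 1 from $(-\infty,0]$. For $\operatorname{Re}z\ge0$ this is Stirling's formula. For $\operatorname{Re}z<0$ it follows from Stirling's formula after the reflection

$$\frac{\Gamma(z-d)}{\Gamma(z+2)}=\frac{\sin\pi z}{\sin\pi(z-d)}\cdot\frac{\Gamma(-1-z)}{\Gamma(1+d-z)},$$

since the ratio of sines is bounded for $|\operatorname{Im}z|\ge1$. In particular $|b(n)|\le Cn^{-2-d}$.

Set $b_L(z)=\sum_{0\le m\le T_0/4}\kappa_m\mu(z-m)$. The function $\mu$ is bounded on the integers $\ge-1$, so $|b(n)-b_L(n)|\le Ce^{-cT_0}$ for $n\ge T_0$.

For $z\in D_k$ and $m\le T_0/4$, the point $z+\tau-m$ lies in a translate of $D_k$ whose vertex is real and at least $(T_k+\tau)/4$. Its distance from $(-\infty,0]$ is therefore at least

$$\frac{T_k+\tau}4\sin\frac\pi L\ \ge\ \frac{T_k+\tau}{2L}\ \ge\ 1.$$

The bound on $\mu$ now gives both the analyticity of $b_L$ and the stated estimate. ∎
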